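# Sparse Networks with Maximum Path Kernel Trace at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The path kernel trace is a data-free proxy for how quickly a sparse network trains. For one hidden layer, and under a simplifying assumption on the weights, Patil and Dovrolis (2021) showed that the narrowest fully connected subnetwork maximizes it. They left deeper networks open. We settle this question for wide Gaussian networks of any depth, without their assumption. When all layers have equal width, we determine the maximum at every density. Above an explicit density, magnitude pruning is the unique asymptotic optimum. Below it, the architecture depends on the parity of the number of hidden layers. For an odd number, bottlenecks alternate with layers of full width. For an even number, the widths form two interlaced funnels. With two or more hidden layers, the optimal pruned network is never fully connected. For arbitrary layer widths and variances, we show that two classes of units per layer suffice to attain the maximum.

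## 1. Introduction

Pruning at initialization selects a sparse subnetwork before any training. SynFlow (Tanaka et al., 2020) does so without data, by scoring edges through the input-output paths that contain them. Gebhart et al. (2021) related such scores to the Neural Tangent Kernel. They isolated a data-independent factor of it, the *path kernel*, and proposed its trace as a predictor of convergence speed.

Path-based scores tend to remove entire units (Frankle et al., 2021). To explain this, Patil and Dovrolis (2021) asked which subnetwork has the largest trace for a given number of edges. Their Lemma 1 gives the answer for one hidden layer: keep as few units as possible and connect them fully. Its proof assumes that the largest $d$ squared weights have the same sum at every unit. The extension to more layers is posed as an open question in their Appendix A.1.

Later methods balance the number of paths against the number of active units (Pham et al., 2023; Xiang et al., 2025), or optimize layer densities for an expected SynFlow score (Cai et al., 2022). Pham et al. (2025; 2026) describe the masks produced by particular algorithms as graphons, and we adopt that description. To our knowledge, none of this work identifies the maximizer of the trace in a deep network.

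In this work we identify it, in the limit of large width at fixed depth and density. We optimize over all masks, including those chosen after seeing the weights. The single-layer result has two conclusions, narrowness and full connectivity. We show that narrowness persists in deep networks below a critical density, while full connectivity fails from two hidden layers onward.

Two of our tools come from extremal graph theory. One is the cloning of vertices (Zykov, 1949). The other is the Cauchy–Schwarz inequality over alternate edges of a path, a special case of the bounds of Finner (1992) and Friedgut and Kahn (1998). The main new work concerns the weights, which create a trade-off between keeping many paths and keeping heavy ones.

## 2. Background

### 2.1 Path kernel trace

Consider an MLP with $L$ hidden layers and $k=L+1$ weight layers. The layers of units are numbered $0,\dots,k$, and there are $D$ inputs. A *mask* is a set of retained edges. Its path kernel trace is

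$$\mathrm{Tr}(\Pi_\theta)=\sum_{p}\sum_{l=1}^{k}\prod_{j\ne l}\big(\theta^{[j]}_p\big)^2, \tag{1}$$

where $p$ ranges over retained input-output paths and $\theta_p^{[j]}$ is the $j$-th weight on $p$.

We let $D\to\infty$ with $L$ fixed. A sequence of masks with at most $m$ edges is *optimal* if its trace is $1-o(1)$ times the maximum. Two sequences are *equivalent* if they differ in $o(D^2)$ edges.

### 2.2 Magnitude thresholds and block masks

Let $Z\sim\mathcal N(0,1)$ have density $\varphi$. For $t\in(0,1]$, define $z\geq0$ by $\mathbb P(|Z|>z)=t$, and put

$$y=z^2,\qquad g(t)=\mathbb E[Z^2;|Z|>z]=t+2z\varphi(z),\qquad h=\frac gt,\qquad r=\frac yh .$$

Set $g(0)=0$. Since $dg/dt=y$, the function $g$ is increasing and concave, and $r=d\log g/d\log t$. The *critical density* $\rho_L$ is the solution of

$$r(\rho_L)=\frac{L-1}{2L}.$$

It is unique by Lemma 2.

| $L$ | 1 | 2 | 3 | 4 | $\to\infty$ |
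|---|---|---|---|---|---|
| $\rho_L$ (rounded) | 1 | 0.49 | 0.39 | 0.34 | 0.21 |

A *block mask* with widths $n_l$ and densities $t_l$ keeps all inputs and outputs, and $(n_l+o(1))D$ units of hidden layer $l$. Among these units, it keeps the edges of layer $l$ whose magnitude exceeds $z(t_l)+o(1)$. Fully connected subnetworks have every $t_l=1$. The average contribution of a potential path to (1) is governed by

$$F(t_1,\dots,t_k)=\sum_{l=1}^k t_l\prod_{j\ne l}g(t_j). \tag{2}$$

### 2.3 Limits of masks

Suppose layer $l$ has $N_l$ units, with $N_l/D\to\alpha_l\in(0,\infty)$. Represent them by a partition of $\Omega_l=[0,\alpha_l]$ into sets of equal measure. Layer $l$ of a mask is then a $\{0,1\}$-valued function $M_l$ on $\Omega_{l-1}\times\Omega_l$.

A *profile* is a tuple of measurable functions $W_l:\Omega_{l-1}\times\Omega_l\to[0,1]$. Its *cost* is $\sum_l m_l$, where $m_l=\int W_l$, and its *value* is

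$$T(W)=\int F\big(W_1(x_0,x_1),\dots,W_k(x_{k-1},x_k)\big)\,dx_0\cdots dx_k .$$

The cut norm of a kernel $U$ is $\sup|\int f(x)U(x,x')f'(x')|$, taken over $[0,1]$-valued $f,f'$. We use the compactness of vertex-colored graphons (Lovász and Szegedy, 2007; Diao et al., 2016, Theorem 3.7), with layers as colors. It states that *every sequence of masks has a subsequence that converges in cut norm to a profile, after measure-preserving rearrangements of the $\Omega_l$.*

The *width* $n_l$ of a profile is the measure of the points of $\Omega_l$ with positive degree. Cut convergence implies that degrees converge in $L^1$. Hence the units of degree above $\varepsilon D$ converge in measure to this set when $\varepsilon\to0$ slowly. These $(n_l+o(1))D$ units carry all but $o(D^2)$ of the edges at layer $l$.

## 3. Maximum path kernel trace in deep networks

Consider a network with $D$ inputs, $D$ outputs, $L$ hidden layers of $N$ units, and independent $\mathcal N(0,1)$ weights. Assume that $N/D\to\alpha\in[1,\infty)$ and $m/(kD^2)\to\rho>0$. When $N=D$, the number $\rho$ is the network density. Write $n_0=n_k=1$.

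**Theorem 1:** *Almost surely, the maximum trace is $(\Lambda+o(1))D^{k+1}$, where $\Lambda$ and the optimal masks are as follows.*

*(a) If $\alpha=1$ and $\rho_L\le\rho\le1$, then $\Lambda=k\rho\,g(\rho)^L$. Every optimal sequence is equivalent to magnitude pruning.*

*(b) If $L$ is odd and $\rho\le\alpha\rho_L$, then*

$$\Lambda=k\rho_L\,g(\rho_L)^L\,(\rho/\rho_L)^{k/2}.$$

*Every optimal sequence is equivalent to block masks with all densities equal to $\rho_L$ and with widths*

$$(n_0,\dots,n_k)=(1,\ \rho/\rho_L,\ 1,\ \rho/\rho_L,\ \dots,\ 1).$$

*(c) If $L$ is even and $\rho<\rho_L$, then*

$$\Lambda=\max\Big\{n_1\cdots n_L\,F(t)\ :\ n_l>0,\ t\in(0,1]^k,\ \sum_{l=1}^k n_{l-1}n_lt_l\le k\rho\Big\}. \tag{3}$$

*Every maximizer of (3) is realized by an optimal sequence of block masks, has some $t_l<1$, and satisfies*

$$1>n_2>n_4>\dots>n_L,\qquad n_1<n_3<\dots<n_{L-1}<1. \tag{4}$$

*As $\rho\to0$, both $n_{2i}$ and $n_{k-2i}$ are $\rho^{2i/(L+2)+o(1)}$ for $1\le i\le L/2$. These estimates and (4) also hold for the widths of every limit of an optimal sequence.*

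For $N=D$, the three cases cover every depth and every density. For $L=1$, part (b) holds for any $\alpha>0$ and gives $m/(2D)$ fully connected units. This is the asymptotic form of Lemma 1 of Patil and Dovrolis, without their assumption.

For $L\ge2$, a fully connected pruned network loses a constant factor in all three cases. In case (b) the factor is at least $g(\rho_L)^L/\rho_L^{(L-1)/2}$, which is about 1.65 for $L=3$. Intuitively, thresholding multiplies the mean squared weight by $h$ in $L$ factors of each term of (1). With one hidden layer this gain does not pay for the paths that are lost. With more layers it does.

Patil and Dovrolis also consider the number of paths as a substitute for the trace, and their Lemma 2 states that equal hidden widths maximize it. That statement fails for $L=3$. Fully connected networks with layer sizes $(D,2D,2D,2D,D)$ and $(D,3D,D,3D,D)$ both have $12D^2$ edges. The first has $8D^5$ paths and the second has $9D^5$.

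### 3.1 Arbitrary widths and variances

Now allow any limits $\alpha_l\in(0,\infty)$, and give layer $l$ independent $\mathcal N(0,\sigma_l^2)$ weights. In (2), replace $g(t_j)$ by $\sigma_j^2g(t_j)$. A common rescaling of the variances leaves the optimal masks unchanged, so this setting includes Kaiming initialization.

**Theorem 2:** *Let $m/D^2\to C>0$. Almost surely, the maximum trace divided by $D^{k+1}$ converges to the maximum of $T$ over profiles of cost at most $C$. This maximum is attained by a profile in which each layer is split into at most two classes and each $W_l$ is constant on every pair of classes.*

**Summary:** An optimization over exponentially many masks reduces to one over $O(L)$ real variables. In networks of equal width, maximizing the trace creates bottlenecks exactly when $\rho<\rho_L$. The narrowest layer keeps a fraction $\rho/\rho_L$ of its units for odd $L$. For even $L$ it keeps a fraction $\rho^{L/(L+2)+o(1)}$ as $\rho\to0$.

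## 4. Conclusion

We determined the maximum path kernel trace of wide Gaussian MLPs at every depth and described the masks that attain it. The results concern the trace objective itself. We make no claim about the output of greedy algorithms such as SynFlow-L2.

Some questions remain open: 1) Is there an explicit solution of the program in Theorem 2 outside the ranges of Theorem 1? 2) What happens when $m=o(D^2)$? 3) Does the dependence on parity survive skip connections?

## A. Proofs

### A.1 From masks to profiles

We work in the setting of Theorem 2. A *block profile* has $W_l=t_l\mathbf 1_{S_{l-1}\times S_l}$, with $S_0=\Omega_0$ and $S_k=\Omega_k$.

**Lemma 1:** *Let $\Lambda$ be the supremum of $T$ over profiles of cost at most $C$. Almost surely, the maximum trace is $(\Lambda+o(1))D^{k+1}$, and every limit of an optimal sequence has value $\Lambda$. If such a limit is a block profile, the converging masks are equivalent to block masks with the same parameters.*

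**Proof:** Let $X_l$ be the kernel of squared standardized weights, and let $Y_l=M_lX_l$. The trace divided by $D^{k+1}$ is

$$(1+o(1))\sum_l\int M_l\prod_{j\ne l}\sigma_j^2Y_j .$$

Bernstein's inequality, a union bound and Borel–Cantelli give two facts almost surely.

- All row and column averages of $X_l$ are eventually at most 2.
- For every $y\ge0$, the kernels $(X_l-y)_+$ and $\mathbf 1\{X_l>y\}$ converge to their means in cut norm.

For the second fact, each of the $2^{O(D)}$ rectangles deviates by $\varepsilon D^2$ with probability $e^{-\Omega(D^2)}$. Rational $y$ suffice by monotonicity.

By the first fact, integrating out everything on either side of one kernel leaves bounded nonnegative test functions. We may therefore replace kernels one at a time by their cut limits, or by upper bounds valid against such test functions.

**Lower bound:** Let $W$ be a step profile of cost less than $C$. On a rectangle where $W_l=t>0$, keep the edges with $X_l>y(t)$. Then $M_l\to W_l$ and $Y_l\to g(W_l)$, so the normalized trace tends to $T(W)$. Such profiles are dense in $L^1$ among those of cost at most $C$, and $T$ is continuous in $L^1$.

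**Upper bound:** Suppose masks converge to $W$, which then has cost at most $C$. For any $y\ge0$,

$$Y_l+\Delta_l=yM_l+(X_l-y)_+,\qquad \Delta_l=|X_l-y|\,\mathbf 1\big\{M_l\ne\mathbf 1\{X_l>y\}\big\}\ge0. \tag{5}$$

Also $g(t)=\inf_{y\ge0}\{yt+\mathbb E(Z^2-y)_+\}$, with the infimum attained at $y(t)$ when $t>0$. Choose a step function $y(x,x')$ such that $yW_l+\mathbb E(Z^2-y)_+$ is within $\varepsilon$ of $g(W_l)$ in $L^1$. Applying (5) on each step gives

$$\int fY_lf'\le\int fg(W_l)f'+\varepsilon+o(1),$$

uniformly over $[0,1]$-valued $f,f'$. So the normalized trace is at most $T(W)+o(1)$. Compactness now proves the first two claims.

**Block limits:** Use (5) with $y=y(t_l)$ on $S_{l-1}\times S_l$, and replace $Y_l$ last. Since $k\ge2$, some term contains $Y_l$. The upper bound therefore improves to

$$T(W)-c\int_{S_{l-1}\times S_l}\Delta_l+o(1)$$

for some $c>0$. Optimality forces this integral to zero. The law of $Z^2$ has no atoms, so $M_l$ agrees with thresholding on the block except at $o(D^2)$ edges. Outside the block, $\int M_l\to0$. ∎

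**Proof of Theorem 2:** Take a step profile and vary the class sizes in one layer. Both value and cost are affine in these sizes. Fixing the cost and the total size defines a polytope whose vertices have at most two nonzero coordinates. Move to a vertex without decreasing $T$, and repeat for each layer. Two-class profiles have a compact parameter space, so the supremum in Lemma 1 is attained by one of them. ∎

From now on $\sigma_l=1$ and $\alpha_0=\alpha_k=1$.

### A.2 Gaussian tails

Regard $t,g,h,r$ as functions of $y$, and let primes denote $d/dy$. Put

$$w=h-1,\quad \delta=w-y,\quad \mu=1+\delta=h-y,\quad B=h-2y,\quad \kappa=y/\delta .$$

Differentiating $w=2z\varphi(z)/t$ gives

$$h'=\frac{w\mu}{2y},\qquad 2h'-1=\frac h\kappa,\qquad \frac{d\log t}{dh}=-\frac1\mu. \tag{6}$$

**Lemma 2:** *The function $h$ is strictly concave in $y$. The functions $h,\mu,r,\kappa$ are strictly increasing in $y$, with $1\le\mu<2$, and $\mu$ is a concave function of $h$. Moreover, $r=\psi(-\log g)$ for an increasing concave function $\psi$.*

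**Proof:** Laplace's continued fraction (Abramowitz and Stegun, 1964, 26.2.14) is

$$\frac zw=\frac{\mathbb P(Z>z)}{\varphi(z)}=\frac1{z+}\,\frac1{z+}\,\frac2{z+}\,\frac3{z+}\cdots .$$

Its third convergent, $(z^2+2)/(z^3+3z)$, is an upper bound. Its sixth, $(z^5+14z^3+33z)/(z^6+15z^4+45z^2+15)$, is a lower bound. So for $y>0$,

$$\frac y{y+2}<\delta<\frac{y^2+12y+15}{y^2+14y+33}<1. \tag{7}$$

From (6),

$$h''=\frac w{4y^2}\big[2\delta^2-(1-\delta)(1+y)\big].$$

The bracket increases with $\delta$. At the rational upper bound in (7) it equals $-16(y^2+12y+9)/(y^2+14y+33)^2$. Hence $h''<0$.

Strict concavity and $h>y$ force $h'>1$, so $h$ and $\mu$ increase. Concavity and $h(0)=1$ make $r=y/h$ increase. The function $\kappa=h/(2h'-1)$ increases as well. Since $y$ is convex in $h$, the function $\mu=h-y$ is concave in $h$.

Finally, $(-\log g)'=w/(2h)$, so the slope of $\psi$ is $2/w-1+r$. Its derivative in $y$ is negative exactly when $\mu(2h^2+yw^2)>2yhw$. By (7), $2-\mu<2/(y+2)$. Also $2h^2+yw^2\le(y+2)h^2$ and $h^2>yw$. Therefore

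$$\mu(2h^2+yw^2)>2h^2+2yw^2>2yw+2yw^2=2yhw. \qquad ∎$$

We use the following values, rounded to four decimals. Except when $L=2$, only the column $z=0.6$ is needed.

| $z$ | 0.2 | 0.5 | 0.6 | 0.7 | 0.8 | 0.85 | 0.9 | 1 | 1.3 |
|---|---|---|---|---|---|---|---|---|---|
| $t$ | .8415 | .6171 | .5485 | .4839 | .4237 | .3953 | .3681 | .3173 | .1936 |
| $h$ | 1.1859 | 1.5705 | 1.7290 | 1.9033 | 2.0939 | 2.1954 | 2.3011 | 2.5251 | 3.3014 |
| $\delta$ | .1459 | .3205 | .3690 | .4133 | .4539 | .4729 | .4911 | .5251 | .6114 |

The function $B$ is concave in $y$. It equals 1 at $z=0$ and 1.009 at $z=0.6$. Hence

$$B\ge1\quad\text{for } z\le0.6. \tag{8}$$

### A.3 Optimal layer densities

Subscripts now indicate evaluation at $t_l$. Let

$$H=\sum_j \frac1{h_j},\qquad q_l=\frac1{h_lH},\qquad A_l=H-\frac1{h_l}.$$

Since $F=H\prod_j g_j$,

$$\frac{\partial\log F}{\partial\log t_l}=1-\beta_l,\qquad \beta_l=(1-q_l)(1-r_l).$$

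Rearranging shows that $\beta_l-\frac12$ has the same sign as $A_lB_l-1$.

Let $\omega_l\in(0,1)$ satisfy $\omega_l+\omega_{l+1}=1$. Call $t\in(0,1]^k$ *stationary* for $\omega$ if $\beta_l\le\omega_l$ for all $l$, with equality whenever $t_l<1$.

**Lemma 3:** *Let $k\ge3$ and let $t$ be stationary. Suppose $t_i$ is its smallest coordinate and $\omega_l\le\frac12$. Then $t_l=t_i$, unless $k=3$ and, with $j$ the third index,*

$$z_l<0.2<z_j,\qquad h_i\ge2,\qquad t_lt_i/t_j>\tfrac12. \tag{9}$$

**Proof:** Suppose $t_l>t_i$, so that $h_l<h_i$. Then $t_i<1$, and so $\beta_l\le\omega_l\le\omega_i=\beta_i$. We also have $A_lB_l\le1$.

Let $1/c=\sum_{j\ne i,l}1/h_j$, so that $c\le h_i/(k-2)$. We have $\beta_l=\mu_l(h_i+c)/(h_lh_icH)$, and symmetrically for $\beta_i$. Write $\mu(x)$ for the value of $\mu$ at $h=x$, and define the concave function

$$G(x)=\mu(x)-\mu_i\,\frac{x+c}{h_i+c}.$$

The inequality $\beta_l\le\beta_i$ says that $G(h_l)\le0=G(h_i)$. By concavity, $G\le0$ on $[1,h_l]$. In particular $G(1)\le0$, which rearranges to

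$$\kappa_i\le c. \tag{10}$$

**The case $k\ge4$:** By (10), $h_i/\kappa_i\ge2$. The ratio $h/\kappa=2h'-1$ is decreasing and is below 1.78 at $z=0.6$. So $z_l<z_i<0.6$. Then $A_l\ge3/h_i>1$, and $B_l\ge1$ by (8). This contradicts $A_lB_l\le1$.

**The case $k=3$:** Here $c=h_j\le h_i$. We prove (9) in four steps.

*Step 1: $h_i\ge2$.* Otherwise $A_l>1$, so $B_l<1$ and $z_l>0.6$. The slope of $\mu(x)$ at $h_l$ is then $1-1/h'(y_l)<0.29$, whereas $\mu_i/(h_i+c)>1.36/4=0.34$. So $G$ decreases strictly on $[h_l,h_i]$, a contradiction.

*Step 2: $0.2<z_j<1$ and $z_i<1.3$.* Since $z_i>0.7$, we have $h_i/\kappa_i<1.61$. By (10), $h_j>2/1.61>1.24$, so $z_j>0.2$.

One index $s\in\{i,j\}$ has $\omega_s\ge\frac12$. As $t_s<1$, this gives $A_sB_s\ge1$. Since $A_s<1+1/1.24$, we get $B_s>0.55$. By concavity, $B<0.53$ for $z\ge1$. Hence $z_j\le z_s<1$.

Finally $\kappa_i\le h_j<2.526$, while $\kappa>2.7$ at $z=1.3$. So $z_i<1.3$.

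*Step 3: $z_l<0.2$.* Let $a$ be the value of $h$ at $z=0.2$, and suppose $h_l\ge a$. Then $G(a)\le0$, that is, $\mu(a)/(a+c)\le\mu(h_i)/(h_i+c)$. By concavity of $\mu$, this remains true when $h_i$ is replaced by $x=\max(c,2)\in[a,h_i]$. Since $c\le x$,

$$2.291<2\mu(a)\le\mu(x)(1+a/x).$$

The tangent at $z=0.8$ gives $\mu(x)\le1.046+0.1953x$. The function $(1.046+0.1953x)(1+1.186/x)$ is convex, and it is below 2.29 at both $x=2$ and $x=2.526$. By Step 2, $x$ lies between these points, a contradiction.

*Step 4: $t_lt_i/t_j>\frac12$.* By Step 3, $t_l>0.841$, so it suffices to show $t_i/t_j>0.595$. By (8), $1/h_i+1/h_j=A_l\le1$.

If $z_i\le0.9$, this gives $h_j>1.76$ and so $z_j>0.6$. Then $t_i/t_j>0.368/0.549>0.595$.

Otherwise $y_i\in[0.81,1.69]$. By (10), $h_j>1.64$, so $\mu_j>1.32$. Again by (10),

$$h_i-h_j\le1+y_i+\delta_i-y_i/\delta_i .$$

The tangent at $y=1$ gives $\delta\le0.3622+0.1631y$. Substituting it yields a convex function of $y_i$ that is below 0.68 at both endpoints. By (6), $\log(t_j/t_i)\le0.68/1.32$, so $t_i/t_j>0.597$. ∎

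**Lemma 4:** *For $k\ge3$, the function $\Phi(t)=F(t)/\sqrt{t_1\cdots t_k}$ has its unique maximum $\Phi_*$ at $(\rho_L,\dots,\rho_L)$.*

**Proof:** Since $g(t)=O(t\log(1/t))$ as $t\to0$, the function $\Phi$ extends continuously to $[0,1]^k$ and vanishes when a coordinate does. So a maximizer exists in $(0,1]^k$, and it is stationary for $\omega\equiv\frac12$.

Suppose its coordinates are equal. They are below 1, since otherwise $\beta_l=1-1/k>\frac12$. Then $(1-1/k)(1-r)=\frac12$, which is the equation for $\rho_L$.

Otherwise $k=3$ and (9) holds. Applying Lemma 3 to $j$ in place of $l$, and using $z_j>0.2$, we find $t_j=t_i=:t$. The equation $A_iB_i=1$ becomes

$$1/B_i-1/h_i=1/h_l\in(0.84,1].$$

The left side increases for $z_i>0.7$ while $B_i>0$. It is below 0.76 at $z_i=0.8$ and above 1.03 at $z_i=0.9$. Hence $t\in[0.368,0.424]$.

Put $x=\sqrt{t_l}\in[0.917,1]$. The tangent at $z=0.85$ gives $g(t)\le\bar g:=0.5823+0.7225t$. Using $g_l\le1$,

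$$\Phi\le x\bar g^2/t+2\bar g/x .$$

This bound is convex in $x$ and in $t$ separately, and is below 3.652 at all four corners. But the symmetric point with $z=0.7$ has $\Phi=3t^{3/2}h^2>3.657$. This contradicts maximality. ∎

### A.4 Alternating bottlenecks

**Lemma 5:** *Let $k\ge3$. A profile of cost at most $k\rho$ has $T(W)\le\Phi_*\rho^{k/2}$. Equality holds exactly for block profiles with $t_l=\rho_L$ and $n_{l-1}n_l=\rho/\rho_L$ for all $l$.*

**Proof:** Let $P=\prod_{l\text{ odd}}W_l$ and $Q=\prod_{l\text{ even}}W_l$. Within each product, the factors involve disjoint variables. Only $x_0$ and $x_k$ can be absent, and their domains have measure 1. Hence $\int P\int Q=\prod_l m_l$. By Lemma 4, Cauchy–Schwarz and AM–GM,

$$T(W)\le\Phi_*\int\sqrt{PQ}\le\Phi_*\sqrt{m_1\cdots m_k}\le\Phi_*\rho^{k/2}.$$

Suppose equality holds. Then every $m_l=\rho$, the functions $P$ and $Q$ are proportional, and all $W_l=\rho_L$ almost everywhere on their common support.

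Draw $(x_0,\dots,x_k)$ uniformly from this support. For each $l$, one of $P,Q$ omits $W_l$, so $(x_0,\dots,x_{l-1})$ is independent of $(x_l,\dots,x_k)$. All coordinates are therefore independent, and the support is a product $S_0\times\dots\times S_k$. The product that contains $W_l$ shows that $(x_{l-1},x_l)$ has density $W_l/\rho$. Thus $W_l=\rho_L\mathbf 1_{S_{l-1}\times S_l}$. Each of $x_0,x_k$ is absent from $P$ or from $Q$, so $S_0$ and $S_k$ have full measure.

The converse follows by substitution. ∎

**Proof of Theorem 1(b):** For even $k\ge4$, the equations $n_0=1$ and $n_{l-1}n_l=\rho/\rho_L$ give the stated widths, including $n_k=1$. They fit in the network because $\alpha\ge\max(1,\rho/\rho_L)$. Lemmas 1 and 5 give the result along a subsequence of any subsequence, and hence along the whole sequence.

For $k=2$, we have $F(t_1,t_2)\le t_1+t_2$, with equality only at $(0,0)$ and $(1,1)$. So $T(W)\le2\rho$. Equality forces $W_1(x_0,x_1)=W_2(x_1,x_2)=\mathbf 1_S(x_1)$ for a set $S$ of measure $\rho$, and this profile attains the bound. ∎

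### A.5 Magnitude pruning above the critical density

**Proof of Theorem 1(a):** The case $L=1$ is contained in (b), so let $k\ge3$. Let $W$ be a maximizing profile. Its cost is exactly $k\rho$, since otherwise $(1-\varepsilon)W+\varepsilon$ would be better. We thin $W$ down to the critical density, where Lemma 5 is sharp.

For $s\in[\rho_L,\rho]$, put $W^s=(s/\rho)W$. Let $\nu$ be the probability measure on tuples $(l,x_0,\dots,x_k)$ with density $W_l/(k\rho)$, and let $G_s=\prod_{j\ne l}g(W^s_j)$. Define $u=u(s)\in(0,1]$ by $g(u)^L=\mathbb E_\nu G_s$. Then

$$T(W^s)=ks\,g(u)^L .$$

Let $\nu_s$ be the probability measure proportional to $G_s\,d\nu$. Convexity of $x\log x$ gives

$$\mathbb E_{\nu_s}\log G_s\ge\log\mathbb E_\nu G_s=L\log g(u).$$

Now differentiate $\log\mathbb E_\nu G_s$ with respect to $\log s$. This is justified because $t\,dg/dt\le1$. By Lemma 2 and Jensen's inequality,

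$$r(u)\frac{d\log u}{d\log s}=\mathbb E_{\nu_s}\frac1L\sum_{j\ne l}r(W_j^s)\le\psi\Big(-\frac1L\mathbb E_{\nu_s}\log G_s\Big)\le\psi(-\log g(u))=r(u).$$

For $s<\rho$ we have $u<1$ and $r(u)>0$. So $u(s)/s$ is nonincreasing.

Lemma 5 gives $u(\rho_L)\le\rho_L$. Hence $u(\rho)\le\rho$, that is, $T(W)\le k\rho\,g(\rho)^L$. The constant profile attains this bound, so $u(\rho)=\rho$ and therefore $u(\rho_L)=\rho_L$. The equality case of Lemma 5 gives $W^{\rho_L}\equiv\rho_L$, that is, $W\equiv\rho$. Lemma 1 completes the proof. ∎

### A.6 Interlaced funnels

We first drop the limits on the sizes of the hidden layers. We then show that the solution respects them anyway.

**Lemma 6:** *The maximum in (3) is attained. It bounds $T(W)$ for every profile of cost at most $k\rho$, whatever the sizes of the hidden layers. If $W$ attains it, the hidden widths of $W$ are an average of those of maximizers of (3).*

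**Proof:** With $m_l=n_{l-1}n_lt_l$, the objective in (3) equals

$$\Phi(t)\sqrt{m_1\cdots m_k}. \tag{11}$$

Where this is bounded away from zero, so are all $t_l$ and $m_l$. The widths then lie in a compact subset of $(0,\infty)^L$, so the maximum is attained.

Fix a hidden layer, and let $d(v)$ be the in-degree plus the out-degree of its point $v$. Choose $v$ with density $d(v)/\int d$. Replace the layer by copies of $v$, of total measure $(\int d)/d(v)$. This preserves the cost. It also preserves the value and the width of that layer in expectation.

Clone each hidden layer in turn. Then average $W_1$ over the inputs and $W_k$ over the outputs. This cannot lower the value, because $F$ is concave in each variable. The result is a random feasible point of (3) with expected value at least $T(W)$, which proves the bound.

If $W$ attains the bound, then so does almost every intermediate profile. In such a profile, almost every hidden point of positive degree has both positive in-degree and positive out-degree. Otherwise we could delete the exceptions without loss, and use the saved cost to scale up a hidden layer. Cloning one layer therefore leaves the widths of the other hidden layers unchanged. So the expected final widths are those of $W$. ∎

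**Proof of Theorem 1(c):** Write $k=2J+1$, take a maximizer of (3), and put $b_l=n_{l-1}n_l=m_l/t_l$. The Karush–Kuhn–Tucker conditions apply, because decreasing all $t_l$ makes every constraint strict. They give $\lambda>0$ with

$$\lambda(m_l+m_{l+1})=1,\qquad \frac{\partial_lF}{F}\ge\lambda b_l\quad\text{with equality if }t_l<1. \tag{12}$$

So $m_l$ takes one value $m_o$ on odd layers and one value $m_e$ on even layers, with $(J+1)m_o+Jm_e=k\rho$. Also $t$ is stationary for $\omega_l=1-\lambda m_l$.

Recover the widths recursively from $n_0=1$. The condition $n_k=1$ is then equivalent to

$$\frac{m_o^{J+1}}{m_e^J}=R:=\frac{\prod_{l\text{ odd}}t_l}{\prod_{l\text{ even}}t_l}. \tag{13}$$

At fixed cost, the left side increases with $m_o$ and equals $\rho$ at $m_o=m_e=\rho$.

**A bound on $R$:** Suppose $R>\rho_L$. Replace every $t_l$ by $\rho_L$ and solve (13) again. This decreases $m_o$ but leaves it above $\rho$, so $\prod_l m_l$ strictly increases. By Lemma 4, $\Phi$ does not decrease. In view of (11), this contradicts maximality. Hence $R\le\rho_L<1$, and in particular some $t_l<1$.

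**The funnel shape:** We show that every even $b_l$ is smaller than every odd $b_l$. Since $n_{l+1}/n_{l-1}=b_{l+1}/b_l$, this gives (4).

First suppose $m_o>m_e$, so that odd layers have $\omega_l<\frac12$. The exception (9) for an odd $l$ would give $R\ge t_lt_i/t_j>\frac12$. This is impossible, because $r(\frac12)\approx0.245<\frac14$ implies $\rho_2<\frac12$. By Lemma 3, all odd layers have the smallest density. As they also have the larger cost, the claim follows.

Next suppose $m_o\le m_e$, so that $R\le\rho<\rho_L$. Assume that all even layers have the smallest density. Then the largest density is attained at an odd index $s$. Pairing the other odd layers with the even ones shows $t_s\le R<\rho_L$. Since $q_s\ge1/k$, we get $\beta_s<\frac12\le\omega_s$, contradicting stationarity.

So Lemma 3 gives $k=3$ and $t_2>\max(t_1,t_3)$. In that case

$$\partial_2F=g_1g_3+y_2(t_1g_3+g_1t_3)<g_2g_3+y_1(t_2g_3+g_2t_3)=\partial_1F .$$

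By (12), $b_2<b_1$. In the same way $b_2<b_3$, and the claim follows.

**Small densities:** Let $\rho\to0$, and write $\omega_o=m_e/(m_o+m_e)$ for the value of $\omega$ on odd layers. Suppose $\omega_o\ge\varepsilon$ along a subsequence. Each odd layer then has $t_l=1$ or $1-r_l\ge\varepsilon$, so $R$ stays bounded away from zero. But (13) gives $R\le m_o\varepsilon^{-J}\to0$. Hence $\omega_o\to0$.

Every layer satisfies $\beta_l\le(1-1/(kh_l))(1-r_l)$, which is bounded away from 1. Even layers have $\omega_l\to1$, so they eventually have $t_l=1$.

Eventually $m_o>m_e$, so the odd layers share the smallest density $t$ and have $q_l\le1/k$. For them, $\beta_l=(1-q_l)\mu_l/h_l=\Theta(1/h_l)$. Since $\beta_l\le\omega_o\to0$, we get $t\to0$ and

$$\omega_o=\beta_l=\Theta\big(1/\log(1/t)\big).$$

Thus $m_e/m_o=t^{o(1)}$ and $m_o=\Theta(\rho)$. Equation (13) reads $t^{J+1}=\rho\,t^{o(1)}$, and so

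$$n_{2i}=n_{k-2i}=(t\,m_e/m_o)^i=\rho^{\,i/(J+1)+o(1)}=\rho^{\,2i/(L+2)+o(1)}.$$

The sequence of maximizers was arbitrary, so this estimate is uniform over them.

**Return to masks:** By (4), every maximizer of (3) has hidden widths below $1\le\alpha$, so it fits in the network. Lemmas 1 and 6 then show that (3) equals $\Lambda$ and is realized by block masks. They also show that the widths of any limit of an optimal sequence are an average of maximizing widths. Averaging preserves both (4) and the estimates above. ∎
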